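# Parallel Successive Overrelaxation and Basis Condition Numbers: Lower Bounds for Every Indecomposable Matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Call a matrix with $n\ge2$ rows indecomposable if any two of its rows lie in a common minimal dependent set. We prove that every such matrix has a set of independent rows whose smallest singular value is at most $n^{-1/2}$ times the norm of the matrix. The constant is sharp, and no scaling or change of variables avoids the bound.

A block form of this inequality limits parallel methods for the symmetric positive semidefinite linear complementarity problem. Take any indecomposable matrix and any division of the variables among $k\ge2$ processors. For suitable data, stationary parallel successive overrelaxation (SOR), under its usual convergence condition, needs at least $k/4$ sweeps to halve the error. Every parallel projection scheme with coefficients fixed in advance needs $\Omega(\sqrt k/\log k)$ rounds. These bounds apply to the regularized dual of a linear program whenever its matrix has a connected nonzero pattern.

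**AMS Subject Classifications:** 90C33, 90C05, 65F35, 05B35

**Key Words:** Parallel algorithms, successive overrelaxation, linear programming, Hoffman constant, matroid connectivity

## 1. Introduction

This paper determines how small the condition number of a large linear program can be, and what this implies for parallel iterative methods. We work with the problem of finding $z\in R^n$ such that

$$Mz+q\ge0,\qquad z\ge0,\qquad z^T(Mz+q)=0,\tag{1}$$

where $M=GG^T$ and $0\ne G\in R^{n\times r}$. It is equivalent to

$$\min_{z\ge0}\ f(z):=\tfrac12z^TMz+q^Tz.\tag{2}$$

Mangasarian and De Leone (Ref. 1) divided the variables among $k$ processors and let each perform an SOR sweep on its own block. They proved convergence for a range of relaxation factors that approaches the serial range $(0,2)$ as the coupling between blocks weakens, and they applied the method to linear programs. Their work leaves open how the number of sweeps depends on $k$. One might hope that on a sparse, weakly coupled or well preconditioned linear program it need not grow at all.

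Linear convergence of such methods is known (Ref. 2). Estimates of the rate, including recent ones for first order methods in linear programming (Refs. 3–6), rest on Hoffman-type constants. A basic one is

$$\kappa(G):=\|G\|\,\max\{1/\sigma_{\min}(G_S):\ \text{the rows of }G_S\text{ are independent}\}.\tag{3}$$

For $G$ of full column rank, the maximum is the constant of Stewart and Todd (Refs. 7–8). The lower bounds for iterative methods known to us come from specially constructed matrices (Refs. 4, 9–10). They leave open whether some other family of large, coupled problems is easy for all data.

We prove lower bounds that hold for **every** indecomposable matrix.

- The condition number satisfies $\kappa(G)\ge\sqrt n$, and equality can occur (Corollary 3.2).
- For some $q$, stationary parallel SOR under its usual convergence condition needs $k/4$ sweeps to halve the error, however weak the coupling (Theorem 4.2).
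- For some $q$, any projection scheme with fixed coefficients needs $\Omega(\sqrt k/\log k)$ rounds (Theorem 4.5). The scheme may use arbitrary preconditioners, memory and local work. The bound is tight up to logarithms.

The iteration bounds are worst cases over $q$ and the starting point. They already hold arbitrarily near a strictly complementary solution. They do not cover line searches or other coefficients computed from the iterates, and Remark 4.6 shows that they cannot.

The proofs combine Crapo's invariant of a matroid (Ref. 11) with the signed hypercube matrix from Huang's proof of the sensitivity conjecture (Ref. 12). Theorem 4.5 also uses the polynomial method of query complexity (Refs. 13–14). The closest earlier results we know are two. Lemos and Oxley (Ref. 15) bound the size of a connected matroid by its largest circuit and cocircuit, from which one can deduce a bound of order $n^{1/4}$ for $\kappa(G)$. Goreinov, Tyrtyshnikov and Zamarashkin (Ref. 16) conjectured an upper bound of $\sqrt n$ for the *best* basis of a matrix with orthonormal columns, whereas (3) concerns the worst.

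Section 2 collects the combinatorial tools, and Section 3 proves the main inequality. Section 4 treats parallel methods for (1), including a converse for decomposable matrices. Section 5 treats linear programs.

Our notation is as follows. Norms are Euclidean or spectral, and $\|z\|_M:=\|G^Tz\|$. For $S\subset\{1,\dots,n\}$, $\bar S$ is its complement, $1_S$ its indicator vector, $G_S$ the submatrix with rows in $S$, and $M_{SS}$ the principal submatrix. Row $i$ of $G$, written as a column vector, is $g_i$. We put $\operatorname{rk}S:=\operatorname{rank}G_S$ and $\sigma_{\min}(G_S):=\lambda_{\min}(M_{SS})^{1/2}$. The orthogonal projector onto the span of $\{g_i:i\in S\}$ is $P_S$. Symmetric difference is $\triangle$, and $z_+$ is the positive part of $z$. Throughout, $I_1,\dots,I_k$ is a partition of $\{1,\dots,n\}$ into nonempty blocks, and "block diagonal" refers to it.

## 2. Combinatorial Background

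**Definition 2.1** (Components) A set $S$ is *independent* if the rows of $G_S$ are. A *circuit* is a minimal dependent set. Write $i\sim j$ if $i=j$ or some circuit contains both. This is an equivalence relation (Ref. 17, Chapter 4), and its classes are the *components*. The matrix is *indecomposable* if $n\ge2$ and there is one component. The *spread* $p$ of the partition is the largest number of blocks that meet a single component.

For an indecomposable matrix, $p=k$. The rows of $M$ and of $G$ have the same dependencies, so the components depend only on $M$. They do not change when $G$ is replaced by $DGW$, with $D$ diagonal and $D$, $W$ nonsingular.

**Theorem 2.2** (Crapo, Ref. 11) If $K$ is a component with at least two elements, then $\sum_{Z\subset K}(-1)^{|Z|}\operatorname{rk}Z\ne0$.

Up to sign, this sum is the beta invariant of the connected matroid on $K$. We use the following consequence.

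**Lemma 2.3** (Reduction to one index per block) Let $p\ge2$. There are disjoint index sets $X$ and $F$ such that $X$ has $p$ elements, no two in the same block, and

$$\sum_{Y\subset X}(-1)^{|Y|}\operatorname{rk}(F\cup Y)\ne0.\tag{4}$$

**Proof** Let $K$ be a component that meets $p$ blocks, and let $X$ contain one element of $K$ from each. The sum in Theorem 2.2 equals the sum over $F\subset K\setminus X$ of $(-1)^{|F|}$ times the left side of (4). Some term is therefore nonzero. ∎

The next lemma is Huang's argument (Ref. 12), with subspaces attached to the vertices of the cube.

**Lemma 2.4** (Dimension count on the cube) Let $X$ be an ordered set of $\ell\ge1$ elements. For each $Y\subset X$ let $R_Y$ be a subspace of $R^r$, and suppose that $\sum_Y(-1)^{|Y|}\dim R_Y\ne0$. Then there are vectors $\psi_Y$, not all zero, and vectors $\varphi_Y$ such that

$$\psi_Y\perp R_Y,\qquad\varphi_Y\in R_Y,\qquad\varphi_Y=\sum_{i\in X}\pm\psi_{Y\triangle\{i\}},\qquad\sum_Y\|\varphi_Y\|^2=\ell\sum_Y\|\psi_Y\|^2.\tag{5}$$

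**Proof** Put $s(Y,i):=(-1)^{|\{j\in Y:\,j<i\}|}$ and

$$(\mathcal H\psi)_Y:=\sum_{i\in X}s(Y,i)\,\psi_{Y\triangle\{i\}}.$$

Since $s(Y\triangle\{i\},i)=s(Y,i)$, the operator $\mathcal H$ is symmetric. For $i\ne j$,

$$s(Y,i)\,s(Y\triangle\{i\},j)=-s(Y,j)\,s(Y\triangle\{j\},i),$$

so $\mathcal H^2=\ell I$.

Consider the direct sum of the spaces $R_Y^\perp$ over even $|Y|$, and the corresponding sum over odd $|Y|$. By hypothesis their dimensions differ. Map the larger into the smaller by applying $\mathcal H$ and projecting orthogonally. This map has a nonzero null vector $\psi$, which we extend by zero to the sets of the other parity. Since $\mathcal H$ reverses parity, $\psi$ and $\varphi:=\mathcal H\psi$ satisfy (5). ∎

The last lemma is due to Aaronson, Ben-David, Kothari, Rao and Tal (Ref. 14), apart from the form of the constant. We include a proof. The *degree* of a function of $Y\subset X$ is its degree as a multilinear polynomial in the indicator variables of $Y$.

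**Lemma 2.5** (Approximate degree) Let $|X|=\ell\ge1$. Let $\chi(Y)\in\{0,1\}$ satisfy $\sum_Y(-1)^{|Y|}\chi(Y)\ne0$. If a real function $\tau$ of degree at most $d$ satisfies $|\tau-\chi|\le\eta<\frac12$ everywhere, then

$$d\ge\frac{1-2\eta}{1+2\eta}\sqrt\ell.$$

**Proof** Apply Lemma 2.4 with $r=1$, taking $R_Y=\{0\}$ where $\chi=1$ and $R_Y=R$ elsewhere. Let $a$ and $b$ be the vectors $(|\psi_Y|)$ and $(|\varphi_Y|)$, scaled to unit length. They are supported where $\chi=1$ and where $\chi=0$ respectively. If $C$ is the adjacency matrix of the cube, then (5) gives $b^TCa\ge\sqrt\ell$.

Let $\Delta:=\operatorname{diag}(\tau-\frac12)$ and $h(t):=b^Te^{itC}\Delta e^{-itC}a$. Then $|h|\le\frac12+\eta$ for real $t$. The characters $Y\mapsto(-1)^{|U\cap Y|}$ are eigenvectors of $C$ with eigenvalues $\ell-2|U|$, and multiplication by $\tau$ changes $|U|$ by at most $d$. So $h$ is a trigonometric polynomial of degree at most $2d$. Bernstein's inequality gives $|h'(0)|\le d(1+2\eta)$. On the other hand,

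$$|h'(0)|=\Big|\sum_{Y,Z}b_ZC_{ZY}\big(\tau(Y)-\tau(Z)\big)a_Y\Big|\ge(1-2\eta)\sqrt\ell.\qquad∎$$

## 3. Conditioning of an Indecomposable Matrix

The main inequality says that a block diagonal majorant of $M$ must overestimate $M$ by a factor of $p$ on some independent set.

**Theorem 3.1** (Main inequality) Let $p\ge2$. Let $N$ be symmetric, positive definite and block diagonal, with $N-M$ positive semidefinite. Then there is a vector $v\ne0$ with independent support such that

$$v^TNv\ \ge\ p\,v^TMv.\tag{6}$$

**Proof** Take $X$ and $F$ from Lemma 2.3. Apply Lemma 2.4 with $R_Y$ the span of $\{g_i:i\in F\cup Y\}$. Each $\psi_Z$ is orthogonal to $g_i$ for $i\in F\cup Z$. Hence (5) gives

$$g_i^T\varphi_Y=0\quad(i\in F),\qquad g_i^T\varphi_Y=\pm\,g_i^T\psi_{Y\setminus\{i\}}\quad(i\in Y).\tag{7}$$

Put $W_S:=G_S^TN_{SS}^{-1}G_S$, with $W_\emptyset:=0$. Since $N_{SS}-G_SG_S^T$ is positive semidefinite, $\|W_S\|\le1$.

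For $i\in X\cap I_j$, let $J:=(F\cap I_j)\cup\{i\}$ and $\nu_i:=(N_{JJ}^{-1})_{ii}$. Whenever $i\in Y\subset X$, the set $F\cup Y$ meets $I_j$ exactly in $J$. Because $N$ is block diagonal, every $x$ with $G_Fx=0$ therefore satisfies

$$x^TW_{F\cup Y}\,x=\sum_{i\in Y}\nu_i\,(g_i^Tx)^2.\tag{8}$$

By (7) and (8),

$$\begin{aligned}
\sum_Y\varphi_Y^TW_{F\cup Y}\varphi_Y
&=\sum_Y\sum_{i\in Y}\nu_i\,(g_i^T\psi_{Y\setminus\{i\}})^2
=\sum_Z\sum_{i\in X\setminus Z}\nu_i\,(g_i^T\psi_Z)^2\\
&=\sum_Z\psi_Z^TW_{F\cup X}\psi_Z
\ \le\ \sum_Z\|\psi_Z\|^2=\frac1p\sum_Y\|\varphi_Y\|^2.
\end{aligned}$$

So for some $Y$, with $S:=F\cup Y$ and $\varphi:=\varphi_Y$, we have $\varphi\ne0$ and $\varphi^TW_S\varphi\le\|\varphi\|^2/p$.

Since $\varphi\in R_Y$, we can write $\varphi=G^Tv$ with $v$ supported on an independent subset of $S$. By the Cauchy–Schwarz inequality,

$$\|\varphi\|^4=(v_S^TG_S\varphi)^2\le(v^TNv)(\varphi^TW_S\varphi)\le\frac1p\,(v^TNv)\,\|\varphi\|^2.$$

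As $\|\varphi\|^2=v^TMv$, this is (6). ∎

**Corollary 3.2** (Least possible condition number) Every component of $G$ has at most $\kappa(G)^2$ elements. In particular, if $G$ is indecomposable, then

$$\kappa(DGW)\ge\sqrt n\tag{9}$$

for every nonsingular diagonal $D$ and every nonsingular $W$.

**Proof** Since $\kappa(G)\ge1$, we may assume that some component has at least two elements. Apply Theorem 3.1 with blocks of size one and $N=\|G\|^2I$. Then $p$ is the size of the largest component, and the support $S$ of $v$ satisfies $\sigma_{\min}(G_S)^2\le\|G\|^2/p$. For (9), recall that $DGW$ has the same components as $G$. ∎

**Remark 3.3** The bound (9) is attained for every $n\ge2$ by the column of $n$ ones. It is also attained by the matrix $I-11^T/n$, of rank $n-1$, whose principal submatrices of order $s<n$ have least eigenvalue $1-s/n$.

**Remark 3.4** Let $G$ be indecomposable with full column rank, and choose $W$ so that $GW$ has orthonormal columns. Then $\kappa(GW)=\max_S\|GG_S^{-1}\|$, the maximum being over nonsingular $G_S$. This is the condition measure $\bar\chi$ of interior point theory. Thus $\bar\chi\ge\sqrt n$ under every diagonal rescaling.

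## 4. Parallel Methods for the Symmetric Linear Complementarity Problem

Call $z^*$ an *$S$-solution* of (1) if, with $w^*:=Mz^*+q$,

$$z^*_S>0,\qquad z^*_{\bar S}=0,\qquad w^*_S=0,\qquad w^*_{\bar S}>0.$$

Every $S$ occurs: take $z^*=1_S$ and $q=1_{\bar S}-M1_S$. We measure errors by $\|z-z^*\|_M$. Since

$$f(z)-f(z^*)=w^{*T}z+\tfrac12\|z-z^*\|_M^2,\tag{10}$$

the bounds below also bound the objective error of feasible iterates.

**Algorithm 4.1** (Stationary parallel splitting) Let $B$ be block diagonal, with $B+B^T-M$ positive definite. Given $z^t\ge0$, let $z^{t+1}$ be the unique $z$ such that

$$z\ge0,\qquad w:=Mz^t+q+B(z-z^t)\ge0,\qquad z^Tw=0.$$

The parallel SOR method of Ref. 1 is the case $B=D/\omega+K$, where $D$ is the diagonal of $M$ and $K$ consists of the strictly lower triangular parts of its diagonal blocks. The requirement on $B$ is the convergence condition (5) of that paper. Separate relaxation factors for the variables are allowed, as is any fixed ordering within the blocks.

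**Theorem 4.2** (Lower bound for parallel SOR) Let $p\ge2$, and let $B$ be as in Algorithm 4.1. There are a maximal independent set $S$ and a vector $e\ne0$ supported on $S$ with the following property. If (1) has an $S$-solution $z^*$, then $z^*$ is its only solution, and for all small $\alpha>0$ the iterates from $z^0=z^*+\alpha e$ satisfy

$$\|z^t-z^*\|_M\ge\Big(1-\frac{2t}p\Big)\|z^0-z^*\|_M\qquad\text{for all }t.\tag{11}$$

In particular, halving the error takes at least $p/4$ sweeps.

**Proof** Theorem 3.1 with $N=B+B^T$ gives $v$ with $v^TBv\ge\frac p2\|v\|_M^2$. Extend its support to a maximal independent set $S$. Uniqueness of $z^*$ follows from (10), because $M_{SS}$ is positive definite.

Identify vectors supported on $S$ with their restrictions to $S$, and put $H:=I-B_{SS}^{-1}M_{SS}$. For any such vector $x$, and $u:=(I-H)x$,

$$\|x\|_M^2-\|Hx\|_M^2=u^T(B+B^T-M)u\ge0.$$

So $H$ does not increase $\|\cdot\|_M$.

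Let $e:=M_{SS}^{-1}B_{SS}v$. Then $(I-H)e=v$, and

$$\|e\|_M\|v\|_M\ge v^TMe=v^TBv\ge\tfrac p2\|v\|_M^2.$$

Consequently

$$\|e-H^te\|_M=\Big\|\sum_{i<t}H^iv\Big\|_M\le t\,\|v\|_M\le\frac{2t}p\|e\|_M.\tag{12}$$

It remains to check that $z^t=z^*+\alpha H^te$. These vectors vanish on $\bar S$, and the corresponding vectors $w$ of Algorithm 4.1 vanish on $S$. They differ from $z^*$ and $w^*$ by $O(\alpha)$ uniformly in $t$, so the sign conditions hold for small $\alpha$. Thus they are the iterates, and (12) gives (11). ∎

Acceleration can improve on $p/4$. To find out by how much, we allow a much larger class of methods.

**Algorithm 4.3** (Parallel scheme with fixed coefficients) Given $z^0\ge0$, put $w^0:=Mz^0+q$. The scheme has finitely many steps $s=1,2,\dots$, grouped into $T\ge1$ consecutive rounds. Step $s$ belongs to one processor $j$. It has an index set $J_s\subset I_j$ and a square matrix $B_s$ with positive principal minors. It computes the unique $\delta^s$ such that

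$$z^0_{J_s}+\delta^s\ge0,\qquad w^0_{J_s}+\sum_{i<s}C_{si}\delta^i+B_s\delta^s\ge0,\tag{13}$$

with the two vectors complementary. We require $C_{si}=0$ when steps $i$ and $s$ lie in the same round and belong to different processors. The output is

$$\hat z:=z^0+\sum_sD_s\delta^s.$$

Otherwise the steps and the matrices $B_s$, $C_{si}$, $D_s$ are arbitrary. They may depend on $M$ and on the partition, but not on $q$ or $z^0$.

**Remark 4.4** Uniqueness in (13) is the standard property of matrices with positive principal minors (Ref. 18). A sweep of Algorithm 4.1 is one round, because its vector $w$ equals

$$w^0+(M-B)(z^t-z^0)+B(z-z^0).$$

The class also contains:

- any prescribed sequence of positive relaxation factors, and any prescribed delays;
- any number of inner sweeps, or exact solution of positive definite block problems;
- momentum, averaging and restarts on a fixed schedule;
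- the alternating direction method with exact solves by $M+\rho I$, when its multiplier starts at $w^0$.

Dense linear algebra and the volume of communication are not charged.

**Theorem 4.5** (Lower bound for all fixed coefficient schemes) Let $p\ge2$, and consider a scheme with $T$ rounds. Suppose that one of the following holds:

(a) $\theta=\dfrac1{12p}$ and $T<1+\frac12\sqrt{p-1}$;

(b) $\theta=\dfrac12$ and $T\le\dfrac{\sqrt{p-1}}{4\lceil5\ln(12p)\rceil}$;

(c) $\theta=\dfrac1{p\,2^{p+1}}$ and $T<p$.

Then there are a set $S$ and a vector $e$ supported on $S$, with $\|e\|_M>0$, that have the following property. If (1) has an $S$-solution $z^*$, then for all small $\alpha>0$ the output from $z^0=z^*+\alpha e$ satisfies

$$\|\hat z-z^*\|_M>\theta\,\|z^0-z^*\|_M.$$

**Proof** *The scheme near an $S$-solution.* Let $\Gamma_s$ be the inverse of the principal submatrix of $B_s$ on $J_s\cap S$, padded with zeros to the size of $B_s$. Define

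$$L_s:=-\Gamma_s\Big(G_{J_s}+\sum_{i<s}C_{si}L_i\Big),\qquad Q_S:=-G^T\sum_sD_sL_s.\tag{14}$$

Only the rows of $G$ in $S$ enter $L_s$, so $Q_S=Q_SP_S$.

Let $e$ be supported on $S$ and put $d:=G^Te$, so that $w^0=w^*+\alpha Gd$. We claim that $\delta^s=\alpha L_sd$ for small $\alpha$. With this choice, the first vector in (13) vanishes outside $S$ and the second vanishes on $S$. Their other entries are within $O(\alpha)$ of positive entries of $z^*$ and $w^*$. The claim follows by uniqueness and induction on $s$. Hence

$$G^T(z^0-z^*)=\alpha d,\qquad G^T(\hat z-z^*)=\alpha(P_S-Q_S)d.$$

As $e$ varies, $d$ runs through the range of $P_S$. So if the conclusion fails, then

$$\|P_S-Q_S\|\le\theta\qquad\text{for every }S.\tag{15}$$

We assume (15) and derive a contradiction.

*Each round adds at most one to the degree.* Take $X$ and $F$ from Lemma 2.3, and let $S=F\cup Y$ with $Y\subset X$. For a step of processor $j$, the matrix $\Gamma_s$ depends only on $S\cap I_j$, and hence on at most one indicator variable of $Y$.

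Unroll (14) through the steps of processor $j$ in the current round. This writes $L_s$ as an affine function of the matrices $L_i$ from earlier rounds, with coefficients that depend on that one variable only. Any function of a single Boolean variable has degree at most one. By induction on the rounds, the entries of $Q_{F\cup Y}$ have degree at most $T$.

*Passage to a scalar function.* Fix $x\in X$. Let $V:=P_{F\cup X}-P_F$, an orthogonal projector of rank at most $p$. For $Y\subset X\setminus\{x\}$ put

$$\begin{aligned}
\chi(Y)&:=\operatorname{rk}(F\cup Y\cup\{x\})-\operatorname{rk}(F\cup Y)=\operatorname{tr}\big[V(P_{F\cup Y\cup\{x\}}-P_{F\cup Y})\big],\\
\tau(Y)&:=\operatorname{tr}\big[V(Q_{F\cup Y\cup\{x\}}-Q_{F\cup Y})\big].
\end{aligned}$$

The function $\chi$ takes values in $\{0,1\}$, and by (4) its alternating sum is a nonzero integer. The function $\tau$ is a difference in the variable $x$, so it has degree at most $T-1$. By (15), $|\tau-\chi|\le2p\theta$.

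*Case (a).* Lemma 2.5 with $\ell=p-1$ and $\eta=\frac16$ gives $T-1\ge\frac12\sqrt{p-1}$, a contradiction.

*Case (b).* The matrix $Q_S^TQ_S$ vanishes on the null space of $P_S$. On the range of $P_S$ its eigenvalues lie in $[\frac14,\frac94]$. With $m:=\lceil5\ln(12p)\rceil$, put

$$\tilde Q_S:=I-\big(I-\tfrac45Q_S^TQ_S\big)^m.$$

Then $\|\tilde Q_S-P_S\|\le(4/5)^m\le1/(12p)$, and $\tilde Q_{F\cup Y}$ has degree at most $2mT$. The argument of case (a), applied to $\tilde Q$, gives $2mT\ge1+\frac12\sqrt{p-1}$, a contradiction.

*Case (c).* Here $\tau$ has degree less than its number $p-1$ of variables, so its alternating sum is zero. The alternating sum of $\chi$ then has absolute value at most $2^{p-1}\cdot2p\theta=\frac12$, a contradiction. ∎

**Remark 4.6** (Sharpness) Let $M=11^T$ and $k=n$. Near an $S$-solution, and on vectors supported on $S$, the step $z\mapsto(z-\omega(Mz+q))_+$ multiplies $1^T(z-z^*)$ by $1-\omega|S|$. This has three consequences.

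- Algorithm 4.1 allows every $\omega<2/n$, and maximal independent sets are singletons. So the constant 2 in (11) cannot be reduced.
- Taking the successive values of $1/\omega$ to be Chebyshev nodes of $[1,n]$ achieves the factor $\theta$, for all $S$, in $O(\sqrt n\log(2/\theta))$ rounds. So cases (a) and (b) are tight up to a logarithmic factor.
- One exact line search removes the error. So no bound valid for all indecomposable matrices can cover line searches.

The lower bounds say nothing when $p=1$. In that case there is a parallel method whose global rate depends on none of $q$, $k$ and $\kappa(G)$. Let $\Pi$ be the orthogonal projector onto the range of $M$. The null space of $M$ is spanned by vectors supported on circuits, so $\Pi$ has no nonzero entries linking different components.

**Theorem 4.7** (Converse) Suppose that (1) has a solution $z^*$. Let $\lambda$ and $\mu$ be the largest and the smallest positive eigenvalue of $M$. Starting from $y^0=z^0\ge0$, let

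$$\begin{aligned}
z^{t+1}&\in\arg\min_{z\ge0}\ (My^t+q)^Tz+\tfrac\lambda2\|\Pi(z-y^t)\|^2,\\
y^{t+1}&=z^{t+1}+\frac{\sqrt\lambda-\sqrt\mu}{\sqrt\lambda+\sqrt\mu}\,(z^{t+1}-z^t).
\end{aligned}$$

The minimization splits into independent problems, one for each component, each with at most $\kappa(G)^2$ variables. Moreover,

$$f(z^t)-f(z^*)\le2\big(1-\sqrt{\mu/\lambda}\big)^t\big(f(z^0)-f(z^*)\big).$$

**Proof** The first assertion follows from the form of $\Pi$ and Corollary 3.2. On the range of $M$ define

$$\gamma(x):=\inf\{q^Tz:\ z\ge0,\ \Pi z=x\},\qquad\Phi(x):=\tfrac12x^TMx+\gamma(x).$$

Since $Mz^*+q\ge0$, we have $\gamma(x)\ge-z^{*T}Mx$. Thus $\gamma$ is a proper polyhedral convex function, and the infimum is attained when it is finite. The minimum of $\Phi$ is $f(z^*)$, attained at $x^*:=\Pi z^*$.

The points $x^t:=\Pi z^t$ are the iterates of the accelerated proximal gradient method for $\Phi$, whose quadratic part is $\lambda$-smooth and $\mu$-strongly convex. For that method (Ref. 19, Theorem 10.42),

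$$\Phi(x^t)-\Phi(x^*)\le\big(1-\sqrt{\mu/\lambda}\big)^t\Big(\Phi(x^0)-\Phi(x^*)+\tfrac\mu2\|x^0-x^*\|^2\Big).$$

By strong convexity, $\frac\mu2\|x^0-x^*\|^2\le\Phi(x^0)-\Phi(x^*)$. Finally, $\Phi(x^0)\le f(z^0)$, and $\Phi(x^t)=f(z^t)$ for $t\ge1$. ∎

## 5. Parallel Methods for Linear Programs

Following Ref. 1, consider for $A\in R^{m\times h}$ the problem

$$\min_x\ c^Tx+\tfrac\varepsilon2\|x\|^2\quad\text{subject to}\quad Ax\ge b,\ x\ge0.\tag{16}$$

For $\varepsilon=0$ this is a linear program. If that program is solvable, then for all small $\varepsilon>0$ problem (16) yields its least 2-norm solution. For $\varepsilon>0$ the dual of (16) is (1), with

$$G:=\begin{bmatrix}A\\I\end{bmatrix},\qquad\beta:=\begin{bmatrix}b\\0\end{bmatrix},\qquad q:=-Gc-\varepsilon\beta.$$

The primal point associated with $z$ is $x(z):=(G^Tz-c)/\varepsilon$. It satisfies

$$Mz+q=\varepsilon\big(Gx(z)-\beta\big),\qquad\|x(z)-x(z^*)\|=\|z-z^*\|_M/\varepsilon.\tag{17}$$

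Call $A$ *connected* if the bipartite graph that joins row $i$ to column $j$ whenever $A_{ij}\ne0$ is connected. When it is not, (16) is a collection of unrelated smaller problems.

**Theorem 5.1** (Parallel solution of the regularized dual) Let $A$ be connected. Then $G$ is indecomposable and $\kappa(G)\ge\sqrt{m+h}$. For every partition of the dual variables into $k\ge2$ blocks, the following hold.

(a) For each $B$ in Algorithm 4.1 there are $b$ and $c$ for which the linear program has a unique solution $\bar x$ and the following is true. For all small $\varepsilon>0$, $\bar x$ solves (16), and there are starting points arbitrarily close to the dual solution with $x(z^0)\ne\bar x$ and

$$\|x(z^t)-\bar x\|\ge(1-2t/k)\,\|x(z^0)-\bar x\|\qquad\text{for all }t.$$

(b) For each $\varepsilon>0$, Theorem 4.5 holds with $p=k$ for suitable $b$ and $c$, the error being the distance from $x(z)$ to the solution of (16).

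**Proof** For each row $i$ of $A$, the set $\{i\}\cup\{m+j:A_{ij}\ne0\}$ is a circuit of $G$. So there is one component, $p=k$, and Corollary 3.2 applies.

Given $S$, put $\bar x_j:=0$ if $m+j\in S$, and $\bar x_j:=1$ otherwise. Put $b_i:=(A\bar x)_i$ if $i\in S$, and $b_i:=(A\bar x)_i-1$ otherwise. Then $G\bar x-\beta=1_{\bar S}$.

(a) Take $S$ from Theorem 4.2, so that $G_S$ is nonsingular, and let $c:=G^T1_S$. Every feasible $x$ has $c^Tx\ge1_S^T\beta$, with equality exactly when $G_Sx=\beta_S$. Thus $\bar x$ is the unique solution of the linear program.

Let $y$ be supported on $S$ with $G^Ty=\bar x$, and put $z^*:=1_S+\varepsilon y$. Then $x(z^*)=\bar x$, and by (17) $z^*$ is an $S$-solution for small $\varepsilon$. Now apply (11) and (17).

(b) Take $S$ from Theorem 4.5 and let $c:=G^T1_S-\varepsilon\bar x$. Then $z^*=1_S$ is an $S$-solution with $x(z^*)=\bar x$, and (17) converts the bound. ∎

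The sizes of the nonzero entries of $A$ play no part in this theorem. Weak coupling widens the admissible range of relaxation factors, as Ref. 1 shows, but the lower bound of $k/4$ sweeps remains.

Corollary 3.2 also applies without regularization. For the linear program $\min\{c^Tx:Ax=b,\ x\ge0\}$, the preconditioned primal-dual hybrid gradient method (Ref. 20) is

$$x^{t+1}=\big(x^t-E(c-A^Ty^t)\big)_+,\qquad y^{t+1}=y^t+\Sigma\big(b-A(2x^{t+1}-x^t)\big).\tag{18}$$

Here $E$ is a positive diagonal matrix, $\Sigma$ is symmetric positive definite, and $\tilde A:=\Sigma^{1/2}AE^{1/2}$ has norm at most 1. The choice $\Sigma=(AEA^T)^{-1}$ gives the Douglas–Rachford method with exact projections.

**Theorem 5.2** (Primal-dual iterations) Let $A\in R^{m\times n}$ have full row rank, with $A^T$ indecomposable. For every such pair $E,\Sigma$ there are $b$ and $c$ with a unique primal-dual solution $(x^*,y^*)$, and starting points arbitrarily close to it, for which

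$$\lim_{t\to\infty}\|(x^t,y^t)-(x^*,y^*)\|^{1/t}\ge\sqrt{1-1/n}.$$

**Proof** By Corollary 3.2, some independent set of columns of $\tilde A$ has smallest singular value at most $n^{-1/2}$. Extend it to a basis $S$. The smallest singular value $\sigma$ of this basis satisfies $0<\sigma\le n^{-1/2}<1$. Let $u$ and $v$ be the corresponding right and left singular vectors.

Take $b=A1_S$ and $c=1_{\bar S}$. The unique solution is $x^*=1_S$, $y^*=0$. Consider the points with

$$x_{\bar S}=0,\qquad x_S-x_S^*=\xi\,E_{SS}^{1/2}u,\qquad y=\eta\,\Sigma^{1/2}v.$$

For small $(\xi,\eta)$, iteration (18) preserves this form and acts by

$$(\xi,\eta)\mapsto\big(\xi+\sigma\eta,\ -\sigma\xi+(1-2\sigma^2)\eta\big).$$

The eigenvalues of this map are $1-\sigma^2\pm i\sigma\sqrt{1-\sigma^2}$. They are distinct and have modulus $\sqrt{1-\sigma^2}<1$. So every sufficiently small nonzero $(\xi,\eta)$ stays small and converges at exactly this root rate. ∎

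## 6. Conclusion

The condition number (3) bounds the size of a problem's components: a matrix with condition number $\kappa$ splits into components of at most $\kappa^2$ rows. Consequently, no scaling gives a growing family of indecomposable matrices a bounded condition number. On each such matrix, in the worst case over the data, stationary parallel SOR needs $\Omega(k)$ sweeps on $k$ processors, and any scheme with fixed coefficients needs $\Omega(\sqrt k/\log k)$ rounds.

A method that is to avoid these bounds must leave the class of Algorithm 4.3, for example by a line search or by a preconditioner built from the current active set. We do not know whether the logarithm in Theorem 4.5(b) is needed, or whether a stronger connectivity assumption gives comparable bounds for such adaptive methods.

## References

1. MANGASARIAN, O. L. and DE LEONE, R., *Parallel Successive Overrelaxation Methods for Symmetric Linear Complementarity Problems and Linear Programs*, University of Wisconsin-Madison, MRC Technical Summary Report 2947, 1986.
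2. LUO, Z.-Q. and TSENG, P., *Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem*, SIAM Journal on Optimization, Vol. 2, 1992.
3. COLE, R., HERTRICH, C., TAO, Y. and VÉGH, L. A., *A First Order Method for Linear Programming Parameterized by Circuit Imbalance*, arXiv:2311.01959.
4. APPLEGATE, D., HINDER, O., LU, H. and LUBIN, M., *Faster First-Order Primal-Dual Methods for Linear Programming Using Restarts and Sharpness*, Mathematical Programming, Vol. 201, 2023.
5. HINDER, O., *Worst-Case Analysis of Restarted Primal-Dual Hybrid Gradient on Totally Unimodular Linear Programs*, arXiv:2309.03988.
6. LU, H. and YANG, J., *Restarted Halpern PDHG for Linear Programming*, arXiv:2407.16144.
7. STEWART, G. W., *On Scaled Projections and Pseudoinverses*, Linear Algebra and Its Applications, Vol. 112, 1989.
8. TODD, M. J., *A Dantzig-Wolfe-Like Variant of Karmarkar's Interior-Point Linear Programming Algorithm*, Operations Research, Vol. 38, 1990.
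9. NEMIROVSKI, A. S. and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
10. ARJEVANI, Y. and SHAMIR, O., *Communication Complexity of Distributed Convex Learning and Optimization*, Advances in Neural Information Processing Systems, Vol. 28, 2015.
11. CRAPO, H. H., *A Higher Invariant for Matroids*, Journal of Combinatorial Theory, Vol. 2, 1967.
12. HUANG, H., *Induced Subgraphs of Hypercubes and a Proof of the Sensitivity Conjecture*, Annals of Mathematics, Vol. 190, 2019.
13. BEALS, R., BUHRMAN, H., CLEVE, R., MOSCA, M. and DE WOLF, R., *Quantum Lower Bounds by Polynomials*, Journal of the ACM, Vol. 48, 2001.
14. AARONSON, S., BEN-DAVID, S., KOTHARI, R., RAO, S. and TAL, A., *Degree vs. Approximate Degree and Quantum Implications of Huang's Sensitivity Theorem*, Proceedings of the 53rd ACM Symposium on Theory of Computing, 2021.
15. LEMOS, M. and OXLEY, J., *A Sharp Bound on the Size of a Connected Matroid*, Transactions of the American Mathematical Society, Vol. 353, 2001.
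16. GOREINOV, S. A., TYRTYSHNIKOV, E. E. and ZAMARASHKIN, N. L., *A Theory of Pseudoskeleton Approximations*, Linear Algebra and Its Applications, Vol. 261, 1997.
17. OXLEY, J., *Matroid Theory*, Second Edition, Oxford University Press, 2011.
18. COTTLE, R. W., PANG, J.-S. and STONE, R. E., *The Linear Complementarity Problem*, Academic Press, 1992.
19. BECK, A., *First-Order Methods in Optimization*, SIAM, 2017.
20. POCK, T. and CHAMBOLLE, A., *Diagonal Preconditioning for First Order Primal-Dual Algorithms in Convex Optimization*, Proceedings of the IEEE International Conference on Computer Vision, 2011.
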